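# On the Optimality of Gradient-Trained Maxout Units

Claude

*Autonomous unpublished manuscript*

## Abstract

Much is known about the activation regions of maxout networks at initialization, and little about whether training moves them to where a target needs them. We study this question for a maxout unit with $d$ inputs and large rank $K$. Suppose its features start evenly spread on a sphere that encloses the tangent planes of a smooth, strongly convex target. We prove that gradient flow on the square loss reaches mean absolute error $O(K^{-2/d})$, the best order that any rank-$K$ unit can achieve. Random points on the sphere lose only a logarithmic factor. For Gaussian initialization we prove that the loss becomes polynomially small in $K$ under every input distribution on the unit ball. This holds for one unit and all convex Lipschitz targets, and for a two-layer max-min network and all Lipschitz targets. Finally, we give problems on which training never creates a region. There, rescaling a Gaussian initialization leaves its regions unchanged but changes the attainable error from a negative power of $K$ to at least order $1/\log K$.

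## 1 Introduction

This paper concerns the functions that maxout units compute after training. A unit of rank $K$ returns the largest of $K$ trainable affine functions, called its features (Goodfellow et al., 2013). Each feature receives a gradient only from the region where it is the largest. A feature that loses its region stops learning, so the loss has poor local minima at every rank. We ask whether gradient flow from a data-independent initialization nevertheless makes full use of the rank.

**Regions at initialization.** Hanin and Rolnick (2019) bounded the expected number of regions of random ReLU networks, and Özkan and Hirsch (2026) obtained asymptotic formulas. Tseran and Montúfar (2021, 2023) treated maxout networks. In the first of these works they noted that a Gaussian unit has only $O((\log K)^{d/2})$ regions on average. They proposed a *sphere initialization* that gives it $K$ regions, and observed faster training with it. They left open how regions relate to convergence and how many there are after training.

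**Max-affine regression.** Fitting one maxout unit is known in statistics as max-affine regression. Ghosh et al. (2022) analyzed alternating minimization, Kim and Lee (2023) gradient methods, and Kanj and Lee (2026) differences of two units. These works assume a piecewise linear target and prove convergence from a neighborhood of the true parameters. For Gaussian inputs, a separate spectral method followed by a search supplies the starting point. We know of no earlier guarantee for large rank from a data-independent initialization.

**Global convergence and approximation rates.** The standard global convergence results for neural networks rely on large width, through the tangent kernel (Jacot et al., 2018) or a mean-field limit (Mei et al., 2018; Chizat and Bach, 2018; Petit et al., 2026). Both use that the output is a sum over many units, so neither applies to a maximum. Gentile and Welper (2022) and Welper (2023) derived approximation rates for networks trained by gradient flow in the kernel regime. Their exponents are smaller than those of best approximation.

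**Related notions.** The exponent $2/d$ is classical in polytope approximation (Gruber, 1993). In our proof, training wears down the convex hull of the features, much as in Firey's (1974) model of worn stones. The distance estimates are related to the Fejér monotonicity of relaxation methods (Motzkin and Schoenberg, 1954). The idea that training preserves a topological separation property of the initialization is due to Chizat and Bach (2018), at infinite width. Here we need a quantitative version for finitely many features and a discontinuous gradient.

**Contributions.**

- From an enclosing sphere, gradient flow attains the optimal approximation order, with $\Theta(K)$ regions of optimal mean squared diameter. For random points this holds up to logarithms (Theorem 5, Corollary 6).
- From a Gaussian initialization of fixed variance, training raises the number of regions from polylogarithmic to polynomial in $K$ (Corollary 6).
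- Large rank gives global convergence with no assumption on the input distribution beyond bounded support. For max-min networks this covers all Lipschitz targets (Theorem 7).
- On a small domain and from far below the target, the initial number of regions is never exceeded (Theorem 8, Corollary 9).

## 2 Gradient flow of maxout units

Inputs lie in the closed unit ball $B\subset\mathbb R^d$, and we write $\tilde x=(x,1)$. Thus $\langle\tilde x,\tilde y\rangle\ge0$ and $|\tilde x|\le\sqrt2$ for $x,y\in B$. A feature $\theta=(w,b)\in\mathbb R^{d+1}$ defines the affine function $\ell_\theta(x)=\langle\theta,\tilde x\rangle$. A rank-$K$ unit computes
$$f=\max_{k\le K}\ell_{\theta_k}.$$
Feature $k$ is *active* at $x$ if $\ell_{\theta_k}(x)=f(x)$.

Given a probability measure $\mu$ on $B$ and a target $h$, the residual is $r=f-h$ and the loss is $L=\frac12\int r^2\,d\mu$. Centered label noise of finite variance would only add a constant to $L$. We write $\operatorname{err}=\int|r|\,d\mu$.

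**Definition 1 (Gradient flow).** A gradient flow is a locally Lipschitz curve of parameters such that, for almost every $t$,
$$\dot\theta_k=-\int\chi_k(x)\,r(x)\,\tilde x\,d\mu(x).$$
Here the $\chi_k\ge0$ are measurable, may depend on $t$, sum to one, and vanish where $k$ is not active.

This allows every rule for breaking ties. It includes the Clarke subgradient flow (Clarke, 1983, Theorem 2.7.2), which exists for all time from every initial point (Aubin and Cellina, 1984). Our results hold for every gradient flow.

The first observation is that only underestimation of the target can obstruct convergence.

**Lemma 2 (A lower barrier implies convergence).** Every gradient flow satisfies $\dot L=-\sum_k|\dot\theta_k|^2$ almost everywhere. Suppose that on the support of $\mu$ we have $|h|\le\Lambda$, and $r_t\ge-\delta$ for all $t\le T$, where $\delta\ge0$. Then, with $\theta^*=(0,-\Lambda)$, for all $t>0$,
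$$\int r_t^2\,d\mu\le\frac{\sum_k|\theta_k(0)-\theta^*|^2}{2\min(t,T)}+2\Lambda\delta .$$

The sharp rates concern the following setting.

**Definition 3 (Regular problems).** The pair $(\mu,h)$ is regular if the following hold.

1. The measure $\mu$ is supported on a convex body $\Omega\subset B$, where it has a density between two positive constants $\mu_-$ and $\mu_+$.
2. We have $h\in C^2(\mathbb R^d)$ and $\alpha I\preceq\nabla^2h\preceq\beta I$, with $\alpha>0$.

Put $\kappa=\mu_+/\mu_-$. The region of feature $k$ is the compact convex set $\mathcal R_k\subset\Omega$ on which it is active. Let $N$ be the number of distinct regions of positive volume, and let $\mathcal R(x)$ be the one containing $x$, defined for almost every $x$.

**Lemma 4 (Error and regions).** For a regular problem there are $c,C>0$ such that every maxout unit satisfies
$$cN^{-2/d}\le\int\operatorname{diam}(\mathcal R(x))^2\,d\mu(x)\le C\operatorname{err}.$$

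In particular, no unit of rank $K$ has error of smaller order than $K^{-2/d}$. Appendix A proves both lemmas.

## 3 Optimal approximation by gradient flow

The tangent plane of $h$ at $x$ has parameter
$$p(x)=\big(\nabla h(x),\;h(x)-\langle\nabla h(x),x\rangle\big).$$
A sphere $S\subset\mathbb R^{d+1}$ *encloses the target* if $p(\Omega)$ lies in the open ball bounded by $S$. Choosing such a sphere requires only a bound on $h$ and $\nabla h$ over $\Omega$.

**Theorem 5 (Error along the flow).** Consider a regular problem, an enclosing sphere $S$, and a constant $A$. Let $U\subset S$ be a compact set, possibly empty, such that $\ell_y<h$ on $\Omega$ for all $y\in U$. There are $c,C,\rho_0>0$, depending only on these data, with the following property.

Suppose that $\sum_k|\theta_k(0)|^2\le AK$, and that every point of $S\setminus U$ is within distance $\rho\le\rho_0$ of an initial feature. Put $T=c\rho^{-d-2}$. Then for $0<t\le T$,
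$$f_t\ge h-C\rho^2\ \text{ on }\Omega,\qquad \operatorname{err}(t)\le C\Big(\frac Kt+\rho^2\Big).$$
For all $t\ge T$ we have $\int r_t^2\,d\mu\le C(K/T+\rho^2)$.

Appendix B contains the proof. Its main step shows that a feature whose region carries a substantial positive residual moves no farther from any other feature. This holds even if the residual changes sign on that region. All remaining features have small regions and move slowly. The initial sphere therefore shrinks onto the tangent planes without tearing, which gives the lower barrier.

The set $U$ accommodates the initialization of Tseran and Montúfar (2021), which uses an upper half-sphere with shifted biases. Suppose $\Omega$ lies in the centered ball of radius $s<1$. For large $R$, the sphere with radius $R$ and center $(0,-(1+s)R/2)$ encloses the target. Features in its closed lower half are at most $-(1-s)R/2$ on $\Omega$, so this half can serve as $U$.

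**Corollary 6 (Optimal rate).** Consider a regular problem, and let $K$ be large. The random statements below hold with probability at least $1-1/K$.

1. If the features start on an enclosing sphere with covering radius $O(K^{-1/d})$, then at a time $T\asymp K^{1+2/d}$,
$$\operatorname{err}(T)=\Theta(K^{-2/d}),\qquad N=\Theta(K),\qquad \int\operatorname{diam}(\mathcal R(x))^2d\mu=\Theta(K^{-2/d}).$$
2. If they are independent and uniform on an enclosing sphere, or on the half-sphere above, then at a time $T\asymp(K/\log K)^{1+2/d}$,
$$\operatorname{err}(T)=O\big(K^{-2/d}(\log K)^{1+2/d}\big).$$
3. If they are independent $\mathcal N(0,\sigma^2I)$ with $\sigma>0$ fixed, then at a time $T\asymp(K/\log K)^{(d+2)/(d+1)}$,
$$\operatorname{err}(T)=O\big(K^{-1/(d+1)}(\log K)^{(d+2)/(d+1)}\big).$$

In each case the same upper bound holds for $\int r_t^2\,d\mu$ at all times $t\ge T$.

By Lemma 4, the Gaussian unit in part 3 has at least $K^{d/(2d+2)-o(1)}$ regions at time $T$, and at least $K^{d/(4d+4)-o(1)}$ at all later times. The polylogarithmic count at initialization does not survive training.

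**Distance traveled.** In parts 1 and 2, a fixed cap of the sphere exceeds $h$ by a fixed margin on a fixed ball of inputs. This cap contains at least $cK$ features, with high probability in part 2. Each must travel a distance of order one before the error can become small, so the parameters do not stay near their initial values. Since $\sum_k|\dot\theta_k|\le2\sqrt{L(0)}=O(1)$, this also shows that a training time of order $K$ is necessary.

**Nonconvex targets.** Let $g\in C^2(\mathbb R^d)$ satisfy $\|\nabla^2g\|\le\beta$. Fitting $g$ with the model $f-\beta|x|^2$ is the same as fitting the strongly convex target $g+\beta|x|^2$ with $f$. So with one fixed quadratic term, Corollary 6 applies to every such $g$.

## 4 Convergence for arbitrary input distributions

We now drop all regularity of $\mu$, which may for example be the empirical measure of a data set. We also allow a second layer. A *max-min network* (Sill, 1997) with $K$ groups of $J$ features computes
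$$f=\max_{k\le K}g_k,\qquad g_k=\min_{j\le J}\ell_{\theta_{kj}}.$$
This is a two-layer maxout network whose second layer has fixed weights. The case $J=1$ is a single unit. Feature $(k,j)$ is active at $x$ if $\ell_{\theta_{kj}}(x)=g_k(x)=f(x)$. With this convention, Definition 1 and Lemma 2 apply unchanged.

**Theorem 7 (Distribution-free convergence).** Let $\mu$ be any probability measure on $B$, and let $h\colon B\to[-\Lambda,\Lambda]$ be $\Lambda$-Lipschitz. Assume either that $J=1$ and $h$ is convex, or that $J=2d$. Put $D=J(d+1)$ and fix $0<\gamma<1/(D(D+4))$. Initialize all parameters independently from $\mathcal N(0,\sigma^2)$.

For $K\ge K_0$, with probability at least $1-1/K$, every gradient flow satisfies
$$\int r_t^2\,d\mu\le C\Big(\frac Kt+K^{-\gamma}\Big)\qquad\text{for all }t>0 .$$
The constants $C$ and $K_0$ depend only on $d,\Lambda,\sigma,\gamma$.

Appendix C contains the proof. As in the pruning results of Malach et al. (2020), the initialization contains a good approximation, hidden here beneath other features. The task is to show that training removes those features before it destroys the hidden ones.

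If the inputs have unit norm, then a single unit learns every $C^2$ target $g$. Indeed, $g+\Lambda'(|x|^2-1)$ equals $g$ on the inputs and is convex on $B$ for large $\Lambda'$. This includes arbitrary labels on finitely many distinct unit vectors.

## 5 Initializations that cannot create regions

In the preceding results the unit starts above the target. Starting below it can have the opposite effect.

**Theorem 8 (No new regions from below).** Consider a regular problem in which $|x|^2\le2^{-d-4}/\kappa$ on $\Omega$. Suppose $|h-H|\le1$ on $\Omega$ for a constant $H\ge H_0(d,\kappa)$, and that all initial features have norm at most $2$. Then $f_t\ge f_0$ on $\Omega$ for all $t$. A feature that is initially active nowhere on $\Omega$ never moves and never becomes active.

The *maxout-He* initialization of Tseran and Montúfar (2021), applied to weights and biases, is Gaussian with variance $1/(d\,m_K)$. Here $m_K\sim2\log K$ is the second moment of the maximum of $K$ independent standard Gaussians.

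**Corollary 9 (Logarithmic lower bound).** For the problems in Theorem 8, with maxout-He initialization and large $K$, the following holds with probability at least $0.9$. At all times,
$$N\le C(\log K)^{d/2},\qquad \operatorname{err}(t)\ge c/\log K .$$

Appendix D proves both statements. Table 1 collects the results. The initializations in its last two rows differ only by a scalar factor, so they start with identical regions.

**Table 1.** Regions and error for regular problems. A tilde hides powers of $\log K$.

| Initialization | Regions at time $0$ | Error at time $T$ | Regions at time $T$ |
|---|---|---|---|
| Enclosing sphere, evenly spread | $\Theta(K)$ | $\Theta(K^{-2/d})$ | $\Theta(K)$ |
| Enclosing sphere, random | $\Theta(K)$ | $\tilde\Theta(K^{-2/d})$ | $\tilde\Theta(K)$ |
| Gaussian, fixed variance | $O((\log K)^{d/2})$ | $\tilde O(K^{-1/(d+1)})$ | at least $K^{d/(2d+2)-o(1)}$ |
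| Maxout-He, setting of Theorem 8 | $O((\log K)^{d/2})$ | at least $c/\log K$, for all $T$ | $O((\log K)^{d/2})$, for all $T$ |

## 6 Discussion

Large rank offers a route to global convergence that differs from large width. Features above the target are pushed down, and in the process they come to share the input space. On regular problems this is efficient enough to match the order of best approximation. The initial number of regions alone does not determine the outcome. It can be a permanent cap when the unit starts below the target, while from above it can be exceeded by a polynomial factor.

**Limitations.** The output of our models is a maximum, and we do not treat a trainable linear output layer. The results are in continuous time, and the constants may depend exponentially on $d$. The optimal rate concerns training on the population loss and the mean absolute error at time $T$. For later times we prove only a squared error of order $K^{-2/d}$, whereas the best possible order is $K^{-4/d}$. We do not claim that the Gaussian exponents are sharp.

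**Future work.** The most immediate questions are whether the optimal order persists as $t\to\infty$, and what happens for a difference of two jointly trained units. In that model one unit is pushed up whenever the other is pushed down, so the mechanisms of Theorems 5 and 8 compete.

# Appendix

- Appendix A: Proofs related to the loss and the regions.
- Appendix B: Proofs related to the optimal rate.
- Appendix C: Proofs related to arbitrary input distributions.
- Appendix D: Proofs related to initialization below the target.

Constants $c,C>0$ may change from line to line. They never depend on $K$, $\rho$ or $t$. We often use that two Lipschitz functions of time have equal derivatives at almost every time at which they are equal.

## A Proofs related to the loss and the regions

**Proof of Lemma 2.** By the fact just recalled and Fubini's theorem, for almost every $t$ and $\mu$-almost every $x$,
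$$\partial_tf_t(x)=\langle\dot\theta_k,\tilde x\rangle\quad\text{for every $k$ active at }x.\tag{1}$$
Hence
$$\dot L=\int r\sum_k\chi_k\langle\dot\theta_k,\tilde x\rangle\,d\mu=-\sum_k|\dot\theta_k|^2.$$
Since $0\le h+\Lambda\le2\Lambda$, for almost every $t\le T$ we have
$$\frac{d}{dt}\,\frac12\sum_k|\theta_k-\theta^*|^2=-\int r\,(f+\Lambda)\,d\mu=-2L-\int r\,(h+\Lambda)\,d\mu\le-2L+2\Lambda\delta.$$
Integrate up to $\min(t,T)$ and use that $L$ is nonincreasing. ∎

**Proof of Lemma 4.** On a region $\mathcal R$ the residual is an affine function minus $h$. Therefore
$$r\Big(\frac{x+y}2\Big)-\frac{r(x)+r(y)}2\ge\frac\alpha8|x-y|^2\qquad(x,y\in\mathcal R).\tag{2}$$
Let $x_1,x_2$ realize the diameter of $\mathcal R$. Apply (2) to the points $(x_1+y)/2$ and $(x_2+y)/2$, and integrate over $y\in\mathcal R$. A change of variables in each of the three terms gives
$$\frac{\alpha}{32}\operatorname{diam}(\mathcal R)^2\operatorname{vol}(\mathcal R)\le2^{d+1}\int_{\mathcal R}|r|\,dx.$$
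Summing over regions proves the second inequality.

For the first, use $\operatorname{vol}(\mathcal R)\le\operatorname{diam}(\mathcal R)^d$ together with Jensen's inequality,
$$\sum_{\mathcal R}\operatorname{vol}(\mathcal R)^{1+2/d}\ge N^{-2/d}\operatorname{vol}(\Omega)^{1+2/d}.\qquad∎$$

## B Proofs related to the optimal rate

Distinct features tie only on a $\mu$-null set, and coinciding features have equal velocities for almost every $t$. So, for almost every $t$,
$$\dot\theta_k=-\frac1{\nu_k}\int_{\mathcal R_k}r\,\tilde x\,d\mu,\tag{3}$$
where $\nu_k\ge1$ is the number of features equal to $\theta_k$.

Let $h^*$ be the convex conjugate of $h$. The affine minorants of $h$ form the closed convex set
$$E=\{\theta:\ell_\theta\le h\text{ on }\mathbb R^d\}=\{(w,b):b\le-h^*(w)\}.$$
Its boundary is $p(\mathbb R^d)$, and its outer unit normal at $p(\xi)$ is $\tilde\xi/|\tilde\xi|$. Strong convexity gives
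$$h^*(w)\le\langle w,x\rangle-h(x)+\frac{|w-\nabla h(x)|^2}{2\alpha}.\tag{4}$$

Set $\varepsilon=5\rho/\sqrt\alpha$, and take $\rho_0$ small enough that $\varepsilon^2\le\min(1,\alpha/16)$. In B.1 and B.2 we assume that, for some $t_1\le\varepsilon^{-d-2}$,
$$r_t\ge-\varepsilon^2\ \text{ on }\Omega\qquad\text{for }0\le t\le t_1.\tag{5}$$
In B.3 we show that (5) holds up to time $T$.

### B.1 The two ways in which a feature can move

Let $M=3^{d+2}\kappa$. Call feature $k$ *descending* at time $t$ if $r_t\ge M\varepsilon^2$ somewhere on $\mathcal R_k$, and *slow* otherwise.

**Lemma 10 (Descending and slow features).** For almost every $t\le t_1$ the following hold.

1. A descending feature has $\dot\theta_k=-m\tilde x$ for some $m\ge0$ and $x\in\mathcal R_k$.
2. A slow feature with $a=\operatorname{dist}(\theta_k,E)$ satisfies
$$\int_{\mathcal R_k}|r|\,d\mu\le\frac{C\varepsilon^{d+3}}{\varepsilon+\sqrt a}.$$

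Moreover, $|\theta_k(t)|\le|\theta_k(0)|+C$ for all $k$ and all $t\le t_1$.

*Proof.* In both parts we may assume that $\mathcal R=\mathcal R_k$ has positive volume.

*Part 1.* Let $\omega$ be an affine function that is nonnegative on $\mathcal R$. The function $v=r+\varepsilon^2$ is concave and nonnegative on $\mathcal R$. Let $x_1$ and $x_2$ maximize $v$ and $\omega$ on $\mathcal R$.

The set $(x_1+x_2+\mathcal R)/3$ lies in $\mathcal R$ and has volume $3^{-d}\operatorname{vol}(\mathcal R)$. On it, $v\ge M\varepsilon^2/3$ and $\omega\ge\omega(x_2)/3$. Hence
$$\int_{\mathcal R}v\,\omega\,d\mu\ge\mu_-3^{-d-2}M\varepsilon^2\,\omega(x_2)\operatorname{vol}(\mathcal R)\ge\varepsilon^2\int_{\mathcal R}\omega\,d\mu.$$
Thus $\int_{\mathcal R}r\,\omega\,d\mu\ge0$ for every such $\omega$. By separation, $\int_{\mathcal R}r\tilde x\,d\mu$ belongs to the closed convex cone $\{m\tilde x:m\ge0,\ x\in\mathcal R\}$. Now apply (3).

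*Part 2.* Here $|r|\le M\varepsilon^2$ on $\mathcal R$, so (2) gives $\operatorname{diam}(\mathcal R)\le C\varepsilon$. Fix $x_0\in\mathcal R$ and put $q=w_k-\nabla h(x_0)$. Taylor's formula gives $|\langle q,x-x_0\rangle|\le C\varepsilon^2$ on $\mathcal R$. So $\mathcal R$ lies in both a ball and a slab, and
$$\operatorname{vol}(\mathcal R)\le C\varepsilon^{d-1}\min\Big(\varepsilon,\frac{\varepsilon^2}{|q|}\Big)\le\frac{C\varepsilon^{d+1}}{\varepsilon+|q|}.$$
By (4), lowering the bias by $M\varepsilon^2+|q|^2/(2\alpha)$ puts $\theta_k$ in $E$. Hence $\sqrt a\le C(\varepsilon+|q|)$, and part 2 follows.

*Boundedness.* Let $y=(0,\min_\Omega h-1)$, so that $\ell_y\le f$ on $\Omega$. While feature $k$ is descending,
$$\langle\dot\theta_k,\theta_k-y\rangle=-m\big(f(x)-\ell_y(x)\big)\le0.$$
While it is slow, its speed is at most $C\varepsilon^{d+2}$. Since $t_1\le\varepsilon^{-d-2}$, the distance $|\theta_k-y|$ increases by at most $C$. ∎

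### B.2 Shadows of features

The speed bound $C\varepsilon^{d+2}$ is too weak to keep neighboring features within $O(\varepsilon)$ of each other up to time $T$. We gain a factor of $\varepsilon$ by discarding the motion away from $E$.

**Lemma 11 (Shadows).** Let $\theta=\theta_k$ be a feature that starts outside $E$ and within distance $1$ of $S$. There are a Lipschitz curve $z$ on $[0,t_1]$, with $z(0)=\theta(0)$, and a function $e\ge0$ with the following properties.

1. For all $t$, we have $z(t)\notin E$ and $\ell_{z(t)}\le f_t$ on $\Omega$.
2. For almost every $t$, and every $y$ with $\ell_y\le f_t$ on $\Omega$,
$$\langle\dot z,z-y\rangle\le e(t)\,|z-y|.$$
3. For all $t$, we have $\int_0^te\le C\varepsilon^{d+3}t$.

*Proof.* Let $a=\operatorname{dist}(\theta,E)$, which is at most $C$ by Lemma 10. While $a>0$, write
$$\theta=p(\xi)+an,$$
where $p(\xi)$ is the nearest point of $E$ and $n=\tilde\xi/|\tilde\xi|$. Then $\dot a=\langle n,\dot\theta\rangle$. Let $P$ be the orthogonal projection onto $n^\perp$, and put $\lambda=\varepsilon+\sqrt a$.

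For all $s\ge0$ and all $x$,
$$\ell_{p(\xi)+sn}(x)-h(x)\le s\langle n,\tilde x\rangle-\frac\alpha2|x-\xi|^2,\qquad\langle n,\tilde x\rangle\ge1-|x-\xi|.\tag{6}$$

*Geometry of the region.* We claim that
$$|P\tilde x|\le C\lambda\quad\text{and}\quad\langle n,\tilde x\rangle\ge c\qquad(x\in\mathcal R_k).\tag{7}$$
By (5) and (6),
$$\frac\alpha2|x-\xi|^2\le\varepsilon^2+a\langle n,\tilde x\rangle.$$
Since $P\tilde\xi=0$, this gives $|P\tilde x|\le|x-\xi|\le C\lambda$. If $|x-\xi|\le\frac12$, then $\langle n,\tilde x\rangle\ge\frac12$. Otherwise $a\langle n,\tilde x\rangle\ge\alpha/8-\varepsilon^2\ge\alpha/16$, and we use $a\le C$. This proves (7).

On $\mathcal R_k$ we have $r\le a\langle n,\tilde x\rangle$. So (3) and (7) give $\dot a\ge-2a$, and $a$ stays positive on $[0,t_1]$.

Lemma 10 and (7) now give, for a constant $C_1$,
$$|P\dot\theta|\le-C_1\lambda\dot a\quad\text{when descending},\qquad|P\dot\theta|+\lambda|\dot a|\le C\varepsilon^{d+3}\quad\text{when slow}.\tag{8}$$

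*Definition of the shadow.* Put
$$\hat a(t)=\min_{s\le t}a(s)>0,\qquad z=p(\xi)+\hat an.$$
This curve is Lipschitz and lies outside $E$.

Let $x\in\Omega$. If $\langle n,\tilde x\rangle\ge0$, then $\ell_z(x)\le\ell_\theta(x)\le f(x)$. Otherwise $|x-\xi|>1$ by (6), so $\ell_z(x)\le h(x)-\alpha/2\le f(x)$. This proves property 1.

*Times with $a=\hat a$.* At almost every such time, $\dot z=\dot\theta$ and $\dot a\le0$. We may assume that $\mathcal R_k$ is nonempty, since otherwise $\dot\theta=0$. We claim that
$$|\dot\theta+m\tilde x|\le C\varepsilon^{d+3}\quad\text{for some }m\ge0,\ x\in\mathcal R_k.$$
For a descending feature this is Lemma 10. For a slow feature take any $x\in\mathcal R_k$ and $m=-\dot a/\langle n,\tilde x\rangle$. Then $\dot\theta+m\tilde x=P\dot\theta+mP\tilde x$, and (7) and (8) give the claim.

If $\ell_y\le f$ on $\Omega$, then $\langle\tilde x,\theta-y\rangle=f(x)-\ell_y(x)\ge0$. So property 2 holds at these times with $e=C\varepsilon^{d+3}$.

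*Times with $a>\hat a$.* These form countably many intervals, and on them we put $e=|\dot z|$. Property 2 is then immediate.

On each interval $\hat a$ is constant, and $z$ is the nearest-point projection of $\theta$ onto the closed $\hat a$-neighborhood of $E$. This projection is $1$-Lipschitz and does not change when $\theta$ moves slightly along $n$. Hence $|\dot z|\le|P\dot\theta|$.

Let $\Phi(a)=\varepsilon a+\frac23a^{3/2}$, so that $\frac d{dt}\Phi(a)=\lambda\dot a$. In both cases of (8),
$$e\le-C_1\frac d{dt}\Phi(a)+C\varepsilon^{d+3}.$$
We have $a=\hat a$ at the left endpoint of the interval, and $a\ge\hat a$ throughout. So the first term has a nonpositive integral over every initial segment of the interval. Summing over the intervals proves property 3. ∎

### B.3 The sphere does not tear

**Lemma 12 (Lower barrier).** If $c$ and $\rho_0$ are small enough, then (5) holds with $t_1=T=c\rho^{-d-2}$.

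*Proof.* *Markers.* Let $G(y)=\max_\Omega(\ell_y-h)$. If $y\in E$ and $G(y)\ge0$, then $\ell_y$ is tangent to $h$ at a point of $\Omega$, so $y\notin S$. By compactness there is $\eta>0$ such that $G<-\eta$ on $(S\cap E)\cup U$. The compact set
$$S_+=\{y\in S:G(y)\ge-\eta\}$$
is therefore disjoint from $E\cup U$. Decrease $\rho_0$ so that $\rho<\min(1,\operatorname{dist}(S_+,E))$ and $\varepsilon^2\le\eta$.

Choose finitely many points $y_i\in S$ whose open $\rho$-balls cover $S$. To each we attach a marker $z_i(t)$.

- If $y_i\in S_+$, pick a feature that starts within $\rho$ of $y_i$, and let $z_i$ be its shadow.
- Otherwise let $z_i\equiv y_i$, and call this marker *fixed*.

Suppose that (5) holds up to some $t_1\le T$. Fixed markers satisfy $\ell_{z_i}\le h-\eta\le f$ on $\Omega$, so all markers lie below $f$ on $\Omega$. Lemma 11 then gives $\frac d{dt}|z_i-z_j|\le e_i+e_j$ almost everywhere, with $e_i=0$ for fixed markers. For small $c$ it follows that
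$$|z_i(t)-z_j(t)|\le|y_i-y_j|+2\rho+C\varepsilon^{d+3}T\le|y_i-y_j|+3\rho.\tag{9}$$

*A closed surface near the markers.* Let $(\varphi_i)$ be a continuous partition of unity on $S$ subordinate to the $\rho$-balls. Define
$$F_t(y)=\sum_i\varphi_i(y)\,z_i(t).$$
Then $|F_0(y)-y|\le2\rho$. By (9), $|F_t(y)-z_i(t)|\le5\rho$ whenever $\varphi_i(y)>0$. So every point of $F_t(S)$ is within $5\rho$ of a marker.

Fix $x\in\Omega$, let $u=(0,\dots,0,1)$, and put $q=p(x)-15\rho u$. The map $\nabla h^*$ is $1/\alpha$-Lipschitz and sends $\nabla h(x)$ to $x$. So for small $\rho_0$, the function $h^*$ is $2$-Lipschitz within distance $5\rho$ of $\nabla h(x)$. It follows that the closed $5\rho$-ball around $q$ lies in $E$, and thus contains no shadow.

For small $\rho_0$, uniformly in $x$, this ball also lies strictly inside $S$, and thus contains no fixed marker. Therefore $q\notin F_t(S)$ for $t\le t_1$. The straight-line homotopy from the inclusion of $S$ to $F_0$ also avoids $q$.

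Hence $F_t$ is not null-homotopic in $\mathbb R^{d+1}\setminus\{q\}$. The complement of the ray $\{q+su:s\ge0\}$ is contractible, so $F_t(S)$ meets this ray.

*Improving the barrier.* Some marker $z=(w,b)$ is therefore within $5\rho$ of the ray. It satisfies
$$|w-\nabla h(x)|\le5\rho,\qquad\ell_z(x)\ge h(x)-23\rho.$$
If $23\rho_0<\eta$, the second inequality shows that $z$ is not fixed. So $z\notin E$, which means $b>-h^*(w)$. By (4),
$$f_t(x)\ge\ell_z(x)>\langle w,x\rangle-h^*(w)\ge h(x)-\frac{25\rho^2}{2\alpha}=h(x)-\frac{\varepsilon^2}2.\tag{10}$$

At $t=0$ the derivation of (10) does not need (5), because the nonfixed markers are then actual features and (9) holds by construction. So $\min_\Omega r_0\ge-\varepsilon^2/2$. At later times we have shown that (5) implies the stronger bound (10). Since $\min_\Omega r_t$ is continuous in $t$, it cannot reach $-\varepsilon^2$ by time $T$. ∎

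### B.4 Conclusion

**Proof of Theorem 5.** Lemma 12 gives the lower bound on $f_t$. Lemma 2 then gives the bound on the squared error. It remains to bound $\operatorname{err}(t)$ for $t\le T$.

Let
$$\Psi(t)=\int(r_t-M\varepsilon^2)_+\,d\mu.$$
Where $r_t(x)>M\varepsilon^2$, every active feature is descending. By (1) and Lemma 10, for almost every such $(t,x)$ there are $m\ge0$ and $y\in\Omega$ with
$$\partial_tr_t(x)=-m\langle\tilde y,\tilde x\rangle\le0.$$
So $\Psi$ is nonincreasing.

By (5), $\Psi\le\int r\,d\mu+\varepsilon^2$. Also $\sum_k\dot b_k=-\int r\,d\mu$. With the last assertion of Lemma 10, this gives
$$t\,\Psi(t)\le\int_0^t\Psi\le\sum_k\big(b_k(0)-b_k(t)\big)+\varepsilon^2t\le CK+\varepsilon^2t.$$
Finally, $\operatorname{err}\le\Psi+M\varepsilon^2$. ∎

**Proof of Corollary 6.** Part 1 follows from Theorem 5 with $\rho\asymp K^{-1/d}$, together with Lemma 4.

For part 2, take a $\rho/2$-net of the sphere or half-sphere with $O(\rho^{-d})$ points. A given feature falls within $\rho/2$ of a given net point with probability at least $c\rho^d$. So the covering hypothesis fails with probability at most $C\rho^{-d}e^{-cK\rho^d}$. This is below $1/(2K)$ when $\rho=C'(\log K/K)^{1/d}$ and $C'$ is large.

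For part 3, fix any enclosing sphere. The Gaussian density is bounded below near it, so the same argument applies with $c\rho^{d+1}$ in place of $c\rho^d$ and with $\rho=C'(\log K/K)^{1/(d+1)}$. The bound $\sum_k|\theta_k(0)|^2\le2(d+1)\sigma^2K$ fails with exponentially small probability.

In both cases, substitute $\rho$ into Theorem 5. ∎

## C Proofs related to arbitrary input distributions

**Proof of Theorem 7.** Put $\delta=K^{-\gamma}$ and $T=K/\delta$. We show that $f_t\ge h-C\delta$ on $B$ for all $t\le T$. Lemma 2 then gives the theorem.

Write $\theta_k\in\mathbb R^D$ for the parameters of group $k$, and $g_\zeta$ for the function computed by a group with parameters $\zeta$. Let $u\in\mathbb R^D$ have ones in the bias coordinates and zeros elsewhere. On $B$,
$$|g_\zeta-g_{\zeta'}|\le\sqrt2\,|\zeta-\zeta'|,\qquad g_{\zeta+su}=g_\zeta+s.\tag{11}$$

*Groups just below the target.* For each $x_0\in B$ there is $\zeta_0$ with $|\zeta_0|\le C$ such that $g_{\zeta_0}\le h$ on $B$, with equality at $x_0$. For $J=1$, take a supporting plane. For $J=2d$, take the pyramid $h(x_0)-\Lambda\sqrt d\,\|x-x_0\|_\infty$, as in the approximation argument of Luo and Fan (2021).

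Let $\Gamma=2(\sqrt D+1)$, and let $Q$ be a cube of the grid $\delta\mathbb Z^D$ that contains $\zeta_0-\Gamma\delta u$. By (11), every $\zeta$ within distance $\delta$ of $Q$ satisfies
$$g_\zeta<h\ \text{ on }B,\qquad g_\zeta(x_0)\ge h(x_0)-2\Gamma\delta.\tag{12}$$
It suffices to show that some group starting in $Q$ stays within $\delta$ of its starting point up to time $T$.

*The initialization.* All cubes that arise lie in a fixed bounded set, on which the Gaussian density is bounded above and below. Put $n=K\delta^D$, a positive power of $K$. Divide each grid cube in this set into $q^D$ equal subcubes, where $q=\lceil n^{1/D}\rceil$. There are $O(K)$ subcubes in total.

Binomial and Gaussian tail bounds, with a union bound, show that the following hold with probability at least $1-1/K$:

- Each cube contains at least $cn$ initial groups.
- Each subcube contains at most $C\log K$ initial groups.
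- We have $\sum_k|\theta_k(0)|^2\le CK$ and $\max_k|\theta_k(0)|^2\le C\log K$. In particular, $L(0)\le C\log K$.

Let $I$ be the set of groups that start in $Q$. Write $k\prec l$ if $g_k<g_l$ on $B$ at time $0$.

The subcubes of $Q$ split into at most $Jq^{D-1}$ lines in direction $u$. By (11), two groups on the same line that are more than $\sqrt{2D}$ steps apart are comparable. Hence every antichain in $I$ has size at most
$$W=Cn^{1-1/D}\log K.$$

*Few of these groups move at once.* For $k\in I$, let $\tau_k$ be the first time at which $|\theta_k(t)-\theta_k(0)|=\delta$.

Before $\tau_k$, (12) shows that $r<0$ wherever a feature of group $k$ is active. So the velocity of each of its features is a nonnegative mixture of vectors $\tilde x$ with $x\in B$. As $\langle\tilde x,\tilde y\rangle\ge0$ on $B$, the function $g_k$ is pointwise nondecreasing in time up to $\tau_k$.

Suppose $k\prec l$. Before $\tau_l$ we have $f_t\ge g_{\theta_l(0)}$, which exceeds $g_{\theta_k(0)}$ on $B$ by a positive margin. So group $k$ has zero velocity whenever it is near its starting point, and it does not move before $\tau_l$.

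Consequently, at almost every time, the groups $k\in I$ with $t<\tau_k$ and $\dot\theta_k\ne0$ form an antichain.

*There is too little energy to move them all.* Suppose $\tau_k\le T$ for every $k\in I$. By Cauchy–Schwarz and the energy identity of Lemma 2,
$$cn\delta\le\int_0^T\sum_{k\in I:\ t<\tau_k}|\dot\theta_k|\,dt\le\Big(WT\int_0^T\sum_k|\dot\theta_k|^2\,dt\Big)^{1/2}\le\big(WT\,L(0)\big)^{1/2}.$$
Substituting $W$, $T$ and $n$ gives
$$K^{1/D}\delta^{D+4}\le C\log^2K.$$
This is false for large $K$, because $\gamma(D+4)<1/D$.

So some $k\in I$ has $\tau_k>T$. By (12), $f_t(x_0)\ge h(x_0)-2\Gamma\delta$ for all $t\le T$. Since $x_0$ was arbitrary, the barrier follows. ∎

## D Proofs related to initialization below the target

**Proof of Theorem 8.** Let $s=\max_\Omega|x|$. Initially $|\ell_{\theta_k}|\le3$ on $\Omega$. Let $\tau$ be the first time at which $\max_\Omega f=H-2$, with $\tau=\infty$ if this never happens.

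Up to time $\tau$ we have $r<0$ on $\Omega$. Hence
$$\theta_k(t)=\theta_k(0)+m_k\tilde y_k\qquad\text{with }m_k\ge0,\ y_k\in\Omega.$$
It follows that $f_t\ge f_0$ on $\Omega$ for $t\le\tau$.

Suppose $\tau<\infty$. A feature that attains the value $H-2$ at time $\tau$ has $m_k(1+s^2)\ge H-5$. So on $\Omega$,
$$f_\tau\ge m_k(1-s^2)-3\ge H-2s^2H-8.$$
Thus $|r_\tau|\le2s^2H+9$. Since the loss is nonincreasing,
$$\int|f_t-H|\,d\mu\le2s^2H+10\qquad(t\ge\tau).$$

For $x,y\in\Omega$, convexity gives $f_t(x)\ge2f_t(\frac{x+y}2)-f_t(y)$. Average this over $y$ uniform in $\Omega$. The uniform probability measure is at most $\kappa\mu$, so
$$f_t(x)\ge H-(2^{d+1}+1)\,\kappa\,(2s^2H+10)\ge\frac H2-10\cdot2^{d+2}\kappa.$$
For large $H$ the right side is at least $3$. Therefore $f_t\ge f_0$ on $\Omega$ at all times.

A feature that is initially active nowhere lies below $f_0$ on $\Omega$ by a positive margin. It is inactive whenever it is near its starting point, so it never leaves that point. ∎

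**Proof of Corollary 9.** The variance is $(1+o(1))/(2d\log K)$. By the Gaussian tail bound, all features have norm at most $2$ with probability $1-o(1)$.

Almost surely, every feature that is initially active somewhere is a vertex of the convex hull of the features. The convex hull of $K$ independent standard Gaussian points in $\mathbb R^{d+1}$ has $O((\log K)^{d/2})$ vertices in expectation (Hug et al., 2004, Theorem 1.1). This number is invariant under scaling.

Markov's inequality and Theorem 8 give the bound on $N$ at all times, with probability at least $0.9$. Lemma 4 then gives $\operatorname{err}(t)\ge cN^{-2/d}\ge c'/\log K$. ∎
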